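# Nearly Linear Time for Integer Programs with a Decomposed Totally Unimodular Matrix

Claude

*Autonomous unpublished manuscript*

Yannakakis proved that 0, 1 programs with a restricted totally unimodular matrix are no harder than $b$-matching and maximum flow. At the price of polylogarithmic factors, we extend this to arbitrary integer bounds, separable concave objectives, and every totally unimodular matrix given with a decomposition into graphic, cographic and bounded pieces. If the decomposition has size $N$ and the data are integers of magnitude at most $W$, the program reduces deterministically to $\log^{O(1)}(NW)$ minimum cost flow problems of size $N\log^{O(1)}(NW)$. With Wice's recent randomized flow algorithm, it is solved exactly in expected time $N\log^{O(1)}(NW)$. For an $m\times n$ matrix, a decomposition of size $O(m+n)$ is found in linear time if the matrix is restricted totally unimodular or is a strongly unimodular 0, 1 matrix, and in polynomial time in general.

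## 1. Introduction

A matrix is *totally unimodular* (TUM) if all its subdeterminants are $0$ or $\pm1$. By Seymour's theorem [S], such matrices are assembled from network matrices, their transposes, and matrices of bounded size. It is natural to ask whether their integer programs are any harder than network flow problems.

Yannakakis [Y] answered this for 0, 1 programs with a *restricted* totally unimodular (RTUM) matrix, that is, a matrix with no odd cycles in the sense of Commoner [C]. He decomposed these matrices in linear time into incidence matrices and their transposes. He then solved the program within a constant factor of the time for bipartite $b$-matching and maximum flow. Conforti and Rao [CR] extended the decomposition to strongly unimodular matrices, and Crama, Hammer and Ibaraki [CHI] extended the algorithm to 0, 1 packing, covering and partitioning problems with those matrices.

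The method relies on a subproblem meeting the rest of the program in two 0, 1 variables, so that four numbers describe it. For general bounds, Yannakakis suggested computing the optimal value of each subproblem parametrically. However, even with one parameter this function can have exponentially many pieces [Z].

Other approaches give polynomial bounds. Truemper [T1] used decomposition to find maximum flows and shortest routes in regular matroids, and Artmann, Weismantel and Zenklusen [AWZ] used it for bimodular programs. Separable convex minimization under TUM constraints is polynomial [HS], [KM]. The bounds for general linear programming in [CLS], [BLL] are at least quadratic when $m$ and $n$ are comparable. Meanwhile, minimum cost flow has been solved in almost linear time by Chen et al. [CKL], and in expected linear time up to polylogarithmic factors in a recent preprint of Wice [W]. To inherit the latter bound, a reduction must have polylogarithmic overhead. A factor $N^{o(1)}$ is not enough.

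We give such a reduction. It applies to every TUM matrix that comes with a decomposition, to arbitrary integer bounds, and to separable concave objectives. It is deterministic and treats the flow algorithm as a black box. Since flow problems are themselves RTUM programs, general integer programming with RTUM matrices has the same complexity as minimum cost flow, up to factors polylogarithmic in the size and the data. The same holds for every TUM matrix after polynomial time preprocessing that depends only on the matrix. We do not obtain a nearly linear bound for that preprocessing in general.

The main idea is to describe each subproblem by a table of polylogarithmic size, which accounts for every solution once it is shrunk slightly towards the current one. A table is computed from the tables below it without solving their subproblems again, so running times add over the levels of the decomposition instead of multiplying. The shrinking factors do multiply, so each must be very close to 1. The main work is to achieve this at a node with many children, using only flow computations.

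Several ingredients are borrowed. Geometric grids summarize trade-off surfaces in [PY] and terminal demands in [AGK]. Small exact summaries for flows without costs appear in [CE]. We also use heavy paths [ST], multiplicative weights [PST], [AHK], rounding one bit at a time [Co], and repeated refinement of an approximate objective, in the spirit of [HS], [AKPS].

In §2 we fix terminology, and in §3 we prove the combinatorial properties of decompositions that we need. §4 constructs the tables, and §5 uses them to solve the integer program. In §6 we obtain the decompositions, and §7 lists some remaining questions.

## 2. Definitions and preliminaries

We write $\chi_Z$ for the characteristic vector of a set $Z$, $x|Z$ for the restriction of $x$ to $Z$, and $\|x\|$ for the maximum norm. A vector $y$ *conforms* to $x$ if every nonzero $y_e$ has the sign of $x_e$. A rational number is *dyadic* if its denominator is a power of 2. If $h$ is concave and $h(0)=0$, then

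$$h(\theta t)\ge\theta h(t)\qquad(0\le\theta\le1).\tag{1}$$

A *regular space* is the kernel of a TUM matrix. Its coordinates are called *elements*. We use two theorems of Tutte [Tu]. First, a rational subspace is regular iff each nonzero vector of minimal support is a multiple of a $0,\pm1$ vector; these $0,\pm1$ vectors are the *circuits*. Second, every integer vector of a regular space is a sum of circuits that conform to it.

A space is *basic* if it is the space of circulations of a digraph, the space of tensions (potential differences) of a digraph, or a regular space on a bounded number of elements. In the first two cases the digraph is given. In the last case the bound 20 suffices for this paper. Circulation spaces, tension spaces and regular spaces are each closed under the following operations:

- negating a coordinate;
- *deleting* an element (forcing it to be 0);
- *contracting* an element (projecting it away);
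- adding an element $a'$ *parallel* to $a$, so that $x_a+x_{a'}$ takes over the role of $x_a$.

A *forest of spaces* is a forest $T$ with a regular space $L_v\subseteq\mathbb R^{E_v}$ at each node $v$, subject to two conditions.

1. Nonadjacent nodes have disjoint sets $E_v$.
2. For adjacent $v,v'$, the *interface* $Z=E_v\cap E_{v'}$ has one or three elements. If it has three, then $\chi_Z$ lies in both $L_v$ and $L_{v'}$.

Distinct interfaces are disjoint, since $T$ has no triangles. Their elements are *shared*, and all other elements are *private*. Let $E=\bigcup_vE_v$ and

$$X=\{x\in\mathbb R^E : x|E_v\in L_v\text{ for all }v\}.$$

The *space of the forest* is the projection of $X$ onto the private elements. The *size* of the forest is $\sum_v(1+|E_v|)$.

For a matrix $A$, let $L(A)$ be the space of all pairs $(\xi,A\xi)$. Its elements are the columns and rows of $A$. A *decomposition* of $A$ is a forest of basic spaces whose space is $L(A)$. We study the program

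$$\text{maximize }\sum_e f_e(x_e)\quad\text{subject to}\quad x\in L(A),\quad l\le x\le u,\quad x\text{ integer}.\tag{P}$$

Here $l\le u$ are integer vectors, and $f_e$ is an integer-valued concave function on the integers of $[l_e,u_e]$. The bounds on the rows express inequalities and equations.

Let $W\ge2$ bound all $|l_e|$, $|u_e|$ and $|f_e|$. Let $N\ge 2$ bound the size of the decomposition, and put $\lambda=\log_2(NW)$. *Polylog* means $\lambda^{O(1)}$, with an absolute exponent. We assume that each $f_e$ can be evaluated in polylog time.

A *flow computation* finds an optimal integer flow and optimal integer potentials for a feasible minimum cost flow problem with integer data. Independent problems can be handled in one computation by taking their disjoint union.

**LEMMA 1.** *Let $L$ be basic with $k\le N$ elements, and let $R,1/\delta\le(NW)^{O(1)}$. For each element $e$, let $G_e$ be a concave piecewise linear function on a closed subinterval of $[-R,R]$, with a rational description of polylog length. Suppose that $\sum_eG_e(w_e)$ is defined for some integer $w\in L$. Then its maximum over such $w$ can be attained to within $\delta$ using $k\lambda^{O(1)}$ time and at most one flow computation, with $k\lambda^{O(1)}$ arcs and numbers of polylog length.*

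PROOF. Replace each $G_e$ by the linear interpolation of its values at integers. This multiplies the number of pieces by at most a constant. Round the slopes down to multiples of the largest power of 2 not exceeding $\delta/(2kR)$. This preserves concavity and changes the difference between the values of two solutions by at most $\delta$. After scaling the objective, all slopes and breakpoints are integers.

For a circulation space, use one parallel arc for each piece. For a tension space, the problem is the dual of a circulation problem with the convex costs $\max_t(G_e(t)-\varphi t)$, and optimal potentials solve it (see [AHO]). The uncapacitated arcs of that problem may be given a capacity larger than any flow in a basic solution. For a space of bounded size, use one variable for each piece and find an optimal vertex of the resulting TUM linear program, which has polylog length. ∎

## 3. Properties of decompositions

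Let $C$ be a subtree of $T$. Put $E_C=\bigcup_{v\in C}E_v$, and define $X_C\subseteq\mathbb R^{E_C}$ like $X$, using only the nodes of $C$. The *boundary* $\partial C$ is the union of the interfaces between $C$ and the rest of $T$.

A vector is *reduced* if it has at most one positive and at most one negative entry on each interface. Any vector of $X_C$ can be made reduced without changing its private entries: for each three-element interface $Z$, subtract $\chi_Z$ times the median of the entries on $Z$. A vector is *elementary* if its entries are $0,\pm1$ and at most one entry on each interface is nonzero.

The next lemma is a signed form of the familiar description of the circuits of a 3-sum.

**LEMMA 2.** *Every reduced integer vector $x\in X_C$ is a sum of elementary vectors of $X_C$ that conform to $x$.*

PROOF. Suppose first that $C$ is a single node. Write $x$ as a sum of conforming circuits. If one of them, $y$, is not elementary, then it equals $(1,-1,0)$ on some interface $Z=\{a,b,c\}$. The vector $y+\chi_Z$ equals $(2,0,1)$ on $Z$. Write it as a sum of conforming circuits. Two of these are nonzero at $a$, none at $b$, and only one at $c$. Hence one of them vanishes at both $b$ and $c$. Its support is properly contained in that of $y$, a contradiction.

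If $C$ has several nodes, cut it at an edge with interface $Z$ and apply induction to both sides. For each $a\in Z$, exactly $|x_a|$ summands on each side are nonzero at $a$, and all of them have the same restriction to $Z$. Match these summands and join each matched pair into one vector. The remaining summands vanish on $Z$ and can be extended by zeros. ∎

Every partial sum of such a decomposition is reduced, and each of its entries lies between 0 and the corresponding entry of $x$.

**COROLLARY 1.** *The space of a forest of spaces is regular, and each of its circuits is the projection of an elementary vector of $X$.*

PROOF. A nonzero vector of minimal support has a nonzero multiple that is the projection of a reduced integer vector of $X$. Apply Lemma 2 in each tree. Some summand has a nonzero projection, whose support lies in that of the given vector. By minimality the two are proportional. ∎

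**LEMMA 3.** *Let $S\subseteq E$ contain at most one element of each interface. Suppose that for each $v$ we are given a $0,\pm1$ vector of $L_v$ with support $S\cap E_v$. Then a $0,\pm1$ vector of $X$ with support $S$ can be found in linear time.*

PROOF. Root each tree and proceed downwards. If a node disagrees with its parent on their interface, it disagrees only in the sign of one element. In that case negate its whole vector. ∎

**LEMMA 4.** *Suppose all $L_v$ are basic. Let $G(x)=\sum g_e(x_e)$, summed over the private elements, where each $g_e$ is linear between consecutive integers. Let $x\in X$ with $2^bx$ integer. With $O(bN)$ arithmetic operations and evaluations, we can find an integer $x'\in X$ with $G(x')\ge G(x)$ and $\lfloor x_e\rfloor\le x'_e\le\lceil x_e\rceil$ for all private $e$.*

PROOF. Let $b\ge1$ and $w=2^bx$. Add $\chi_Z$ to $w$ for each interface $Z$ with two or three odd entries. The set $S$ of odd entries now meets each interface at most once.

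Each $L_v$ has a $0,\pm1$ vector with support $S\cap E_v$. For circulations, the odd arcs form a subgraph with even degrees, and we traverse it in closed trails. For tensions, we take integer potentials for $w|E_v$ and reduce them modulo 2. In a space of bounded size, total unimodularity gives an integer $w'\in L_v$ whose entries are roundings of those of $(w|E_v)/2$. Then $w|E_v-2w'$ is as required, so a suitable vector can be found by enumeration.

Let $y\in X$ be given by Lemma 3. The two vectors $(w\pm y)/2^b$ have entries that are multiples of $2^{-(b-1)}$, and their private entries lie between $\lfloor x_e\rfloor$ and $\lceil x_e\rceil$. Thus $G(x)$ is the average of their values. Keep the better one and repeat. ∎

## 4. Approximate tables for subtrees

In this section $T$ is a tree of basic spaces, of size at most $N$. We assume that each shared element $a$ has, in each of its two nodes, a private parallel element $a'$, called its *slack*. Thus $\chi_a-\chi_{a'}$ belongs to the space of that node.

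Put $M=2NW+1$. Let $R$ be the least power of 2 with $R\ge2N^2W$, and let $\delta$ be the largest power of 2 with $\delta\le1/(100NM)$. For each private $e$ we are given a concave piecewise linear function $h_e$ on $[-R,R]$. It has a description of polylog length, its slopes lie in $[-M,M]$, and $h_e(0)=0$.

Let $H_C(y)$ be the sum of $h_e(y_e)$ over the private elements of $E_C$. We write $H_v$ when $C=\{v\}$, and $H$ when $C=T$. A vector $y\in X_C$ is *admissible* if it is integer, reduced, and $\|y\|\le R$. Let $H^*\ge0$ be the largest value of $H$ on an admissible vector. Our aim is a vector of $X$, not necessarily integer, of value about $H^*/2$ or more.

We first organize the tree. Root $T$, and at each internal node call one child with the most descendants *heavy* and the others *light*. The *node cluster* of $v$ consists of $v$ and the subtrees rooted at its light children. These subtrees are its *parts*. Along each maximal path of heavy edges, combine the node clusters according to a balanced binary tree, always joining two consecutive runs. Each union is a *merged cluster*, whose parts are the two runs. The last cluster formed on a path is the whole subtree rooted at the top of the path. Hence all parts are clusters.

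There are at most $2N$ clusters. The boundary of a cluster consists of at most two interfaces, and the boundary of a part of a node cluster is a single interface. Give a cluster height 1 if it has no parts, and otherwise one more than the largest height of a part. A path from the root enters at most $\log_2N$ light children, so all heights are at most some $d=O(\log^2N)$. Let $\varepsilon$ be the largest power of 2 with $\varepsilon\le1/(4d)$. Then

$$(1-\varepsilon)^{2d}\ge\tfrac12.\tag{2}$$

A *table* for $C$ is a finite list of *entries* $(z,\pi)\in\mathbb Q^{\partial C}\times\mathbb Q$ that includes the origin. Its polyhedron $P_C$ consists of the convex combinations of the entries and all points obtained from these by decreasing $\pi$. Let $n(C)$ be the number of clusters in the hierarchy below $C$, including $C$ itself.

- The table is *$\rho$-complete* if $\rho\,(y|\partial C,\,H_C(y))\in P_C$ for every admissible $y$.
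- The table is *sound* if each entry $(z,\pi)$ has a *witness*: a vector $y\in X_C$ with $\|y\|\le R$, $y|\partial C=z$ and $H_C(y)\ge\pi-4\delta\,n(C)$.

Since $0\in P_C$, completeness is preserved when $\rho>0$ is decreased. In a sound table every point of $P_C$ has a witness, namely the corresponding convex combination of witnesses, because $H_C$ is concave. In particular, $\pi\le NMR+1$ on $P_C$. The witness of the origin is the zero vector.

We compute entries only on a sparse grid. Let $S$ be the set of integers in $[0,R]$ whose binary digits are all zero after the leading $1+\log_2(1/\varepsilon)$. Then $|S|=O(\lambda/\varepsilon)$, and for each integer $k\in[1,R]$ there is $s\in S$ with $(1-\varepsilon)k\le s\le k$.

A *pattern* is an elementary vector indexed by $\partial C$. There are at most $7^2$ patterns. Let $\Gamma_C$ be the set of reduced vectors $z$ with $\|z\|\le R$ that have the form $\sum_\tau s_\tau\tau$, where $\tau$ ranges over the patterns and $s_\tau\in S$. This set has polylog size. Each $z\in\Gamma_C$ is the restriction to $\partial C$ of an admissible vector, namely

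$$\sum_{a\in\partial C}z_a(\chi_a-\chi_{a'}).\tag{3}$$

**LEMMA 5.** *Suppose that $\rho\,(y|\partial C,H_C(y))\in P_C$ for every admissible $y$ with $y|\partial C\in\Gamma_C$. Then the table is $(1-\varepsilon)\rho$-complete.*

PROOF. Let $y$ be any admissible vector. Decompose it by Lemma 2, and group the summands by their restrictions to $\partial C$. A group with a nonzero pattern has $k\le R$ members. Choose $s\in S$ with $(1-\varepsilon)k\le s\le k$. With probability $(1-\varepsilon)k/s$ keep $s$ members chosen uniformly, and otherwise keep none. Keep the whole group with the zero pattern with probability $1-\varepsilon$.

The sum $y'$ of the kept vectors is admissible, and $y'|\partial C\in\Gamma_C$. Each summand is kept with probability $1-\varepsilon$, so $\mathbb E\,y'=(1-\varepsilon)y$. By (1), $h_e(y'_e)\ge(y'_e/y_e)h_e(y_e)$ whenever $y_e\ne0$. Hence $\mathbb E\,H_C(y')\ge(1-\varepsilon)H_C(y)$. The expectation of $\rho\,(y'|\partial C,H_C(y'))$ lies in $P_C$ by convexity, and the lemma follows. ∎

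Call a table *short* if it has polylog many entries, each of polylog length. In the next lemmas $C$ has height $k$ and $\rho=(1-\varepsilon)^{2(k-1)}$. We assume that the parts of $C$ have short, sound, $\rho$-complete tables.

The table for $C$ will contain the origin and one entry for each $z\in\Gamma_C$. That entry has first component $\rho z$ or $(1-\varepsilon)\rho z$. Its second component is a multiple of $\delta$ of magnitude at most $NMR+1$. Thus one polylog bound on the length of tables holds at all heights.

**LEMMA 6.** *If $C$ is a merged cluster, a short, sound, $(1-\varepsilon)^2\rho$-complete table for $C$ can be computed in polylog time.*

PROOF. Let $C_1,C_2$ be the parts. For each $z\in\Gamma_C$, maximize $\pi_1+\pi_2$ over points $(z_i,\pi_i)\in P_{C_i}$ such that $z_1,z_2$ agree with each other on the common interface and with $\rho z$ on $\partial C$. This is a linear program of polylog length.

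If $y$ is admissible and $y|\partial C=z$, then its restrictions to the parts are admissible. So the program is feasible, by (3), and its value is at least $\rho H_C(y)$ for every such $y$. Round the value up to a multiple $\pi$ of $\delta$, and enter $(\rho z,\pi)$. Completeness follows from Lemma 5. Joining witnesses for the two optimal points gives a witness for the entry. ∎

Now let $C$ be the node cluster of $v$, with parts $C_i$. Write $Z_i=\partial C_i$ and $P_i=P_{C_i}$. The sets $Z_i$ and $\partial C$ partition the shared elements of $E_v$. A flow computation can give each element of $Z_i$ its own objective, but $P_i$ couples these elements.

EXAMPLE. Let a part be a network with terminals $s,t,t'$, in which all flow out of $s$ uses one arc of capacity 1. It may be able to carry a unit from $s$ to $t$, or a unit from $s$ to $t'$, but it cannot carry both. If the two options are offered independently, the parent may take both, and its solution must then be halved. We cannot afford to halve at every level.

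We therefore enforce the coupling by prices. Since $0\in P_i$, we can write

$$P_i=\{q:\ \alpha\cdot q\le1\ \ (\alpha\in\mathcal A_i),\quad\beta\cdot q\le0\ \ (\beta\in\mathcal B_i)\}.$$

The dimension is at most 4, so such a description can be computed in polylog time. Let $\mathcal A$ be the disjoint union of the $\mathcal A_i$, and let $\nu=1+|\mathcal A|$.

Fix $z\in\Gamma_C$. A *candidate* consists of an integer vector $w\in L_v$ with $\|w\|\le R$ and $w|\partial C=z$, together with a real number $\pi_a$ for each $a\in\bigcup_iZ_i$, such that

$$q_a:=(\rho w_a\chi_a,\ \pi_a)\in P_i\qquad(a\in Z_i).$$

Candidates exist: take $w$ from (3) and all $\pi_a=0$. The *value* of a candidate, and its *load* on $\alpha\in\mathcal A_i$, are

$$V=\rho H_v(w)+\sum_a\pi_a,\qquad\kappa_\alpha=\sum_{a\in Z_i}\max\{\alpha\cdot q_a,\,-1\}.$$

We have $-3\le\kappa_\alpha\le3$ and $V\le B:=3N^2MR$. Without the truncation at $-1$, loads could be very negative, and the iteration below would not converge fast enough. The next lemma shows that the truncation loses nothing.

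**LEMMA 7.** *For every admissible $y\in X_C$ with $y|\partial C=z$, there is a candidate of value $\rho H_C(y)$ whose loads are all at most 1.*

PROOF. Put $w=y|E_v$. Fix $i$ and decompose $y|E_{C_i}$ by Lemma 2. For $a\in Z_i$, let $y^a$ be the sum of the summands that are nonzero at $a$. Add the summands that vanish on $Z_i$ to any one of the $y^a$. Each $y^a$ is admissible and restricts to $w_a\chi_a$ on $Z_i$.

The vectors $y^a$ conform to $y|E_{C_i}$ and add up to it. So (1) gives $\sum_aH_{C_i}(y^a)\ge H_{C_i}(y)$, and we can choose $\pi_a\le\rho H_{C_i}(y^a)$ with $\sum_{a\in Z_i}\pi_a=\rho H_{C_i}(y)$. By completeness each $q_a$ lies in $P_i$, and so does $\sum_{a\in Z_i}q_a$. Doing this for all $i$ gives a candidate of value $\rho H_C(y)$.

Let $\alpha\in\mathcal A_i$. If no term of $\kappa_\alpha$ is truncated, then $\kappa_\alpha=\alpha\cdot\sum_aq_a\le1$. Otherwise one term equals $-1$, and there are at most two others, each at most 1. ∎

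Let $\eta=\varepsilon/32$. Choose a power of two $J\ge1/\eta$ such that

$$\ln(3BJ\nu/\delta)\le\varepsilon\eta J/2.\tag{4}$$

Since $\nu\le N\lambda^{O(1)}$, a single $J=O(\lambda/\varepsilon^2)$ serves for all clusters.

```
procedure PRICE(v, z)
begin
1.  μ_α ← δ/ν for every α ∈ 𝒜;
2.  for j ← 1 to J do
      begin
3.      find a candidate maximizing V − Σ_α μ_α κ_α to within δ;
4.      μ_α ← μ_α (1 + η(κ_α − 1)) for every α ∈ 𝒜
      end;
5.  return the averages of w, of each q_a, and of V over the J rounds
end
```

The weights $\mu_\alpha$ remain positive, because $|\eta(\kappa_\alpha-1)|\le4\eta\le1/2$.

**LEMMA 8.** *Each round takes $|E_v|\lambda^{O(1)}$ time and one application of Lemma 1 to $L_v$.*

PROOF. For $a\in Z_i$ and $|t|\le R$, put

$$G_a(t)=\max\Big\{\pi-\sum_{\alpha\in\mathcal A_i}\mu_\alpha\max\{\alpha\cdot q,-1\}\ :\ q=(\rho t\chi_a,\pi)\in P_i\Big\},$$

wherever the constraint can be met. The maximum is attained, because $\pi$ is bounded above and the expression tends to $-\infty$ as $\pi\to-\infty$. The expression is jointly concave in $(t,\pi)$, so $G_a$ is concave.

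In the $(t,\pi)$ plane, consider the lines $\alpha\cdot q=\pm1$ and $\beta\cdot q=0$. There are polylog many, and the expression is linear on each cell of their arrangement. So $G_a$ has polylog many pieces and can be computed from the arrangement. For each $t$, a maximizing $\pi$ can be taken on one of the nonvertical lines.

Line 3 now asks us to maximize $\rho H_v(w)+\sum_aG_a(w_a)$ with $w|\partial C$ fixed at $z$. This has the form of Lemma 1.

It remains to bound the lengths of the numbers. The lines do not depend on the weights, and $w_a$ is an integer in $[-R,R]$. Hence the chosen $\pi_a$ and the loads have polylog length, uniformly over the rounds. Each weight is a product of at most $J+1$ numbers of polylog length, so it has polylog length too. ∎

**LEMMA 9.** *The calls* PRICE$(v,z)$, $z\in\Gamma_C$, *yield a short, sound, $(1-\varepsilon)^2\rho$-complete table for $C$.*

PROOF. Fix $z$ and any admissible $y$ with $y|\partial C=z$. Put $V^*=\rho H_C(y)\ge-B$. We use superscripts for rounds and bars for averages. Let $\Psi^j$ be the sum of the weights before round $j$, so that $\Psi^1\le\delta$.

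Comparing the candidate of round $j$ with that of Lemma 7 gives

$$V^j-\sum_\alpha\mu^j_\alpha\kappa^j_\alpha\ \ge\ V^*-\Psi^j-\delta.$$

Hence $\Psi^{j+1}\le\Psi^j+\eta(V^j-V^*+\delta)$. Summing over the rounds,

$$0\le\Psi^{J+1}\le\delta+\eta J(\bar V-V^*+\delta)\le3BJ.\tag{5}$$

Since $\eta J\ge1$, it follows that

$$\bar V\ge V^*-2\delta.\tag{6}$$

For $|t|\le1/2$ we have $\ln(1+t)\ge t-t^2$. Together with (5), this gives for each $\alpha$

$$\eta J(\bar\kappa_\alpha-1)-16\eta^2J\ \le\ \ln(\mu_\alpha^{J+1}/\mu_\alpha^1)\ \le\ \ln(3BJ\nu/\delta).$$

By (4), $\bar\kappa_\alpha\le1+16\eta+\varepsilon/2=1+\varepsilon$.

Now put

$$\hat y=(1-\varepsilon)\rho\,\bar w,\qquad\hat q_i=(1-\varepsilon)\sum_{a\in Z_i}\bar q_a.$$

The vector $\hat y$ is dyadic and lies in $L_v$, and $\hat q_i$ has the form $(\hat y|Z_i,\hat\pi_i)$. For $\alpha\in\mathcal A_i$ we have $\alpha\cdot\hat q_i\le(1-\varepsilon)\bar\kappa_\alpha\le1$. The inequalities $\beta\cdot q\le0$ hold for every $q_a^j$ with $a\in Z_i$, and hence for $\hat q_i$. Therefore $\hat q_i\in P_i$. By concavity and (1),

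$$H_v(\hat y)+\sum_i\hat\pi_i\ge(1-\varepsilon)\bar V.\tag{7}$$

Enter $((1-\varepsilon)\rho z,\pi)$ in the table, where $\pi$ is a multiple of $\delta$ with

$$(1-\varepsilon)\bar V+2\delta\le\pi\le(1-\varepsilon)\bar V+4\delta.$$

To find $\pi$ it is enough to know $\bar V$ to within $\delta/2$, so its terms can be rounded to dyadic numbers before they are added.

By (7), joining $\hat y$ with witnesses for the $\hat q_i$ gives a witness for the entry. By (6), $\pi\ge(1-\varepsilon)\rho H_C(y)$. The procedure does not depend on $y$, so this holds for all admissible $y$ with $y|\partial C=z$. Lemma 5 now gives completeness. ∎

**THEOREM 1.** *Under the assumptions of this section, we can compute a dyadic vector $y'\in X$, with entries of polylog length, whose private entries are within $3\delta$ of those of some $y\in X$ with*

$$\|y\|\le R,\qquad H(y)\ge H^*/2-8N\delta.$$

*This takes $N\lambda^{O(1)}$ time and $O(\lambda\log^6N)$ flow computations, each with $N\lambda^{O(1)}$ arcs and numbers of polylog length.*

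PROOF. Build the tables in order of height by Lemmas 6 and 9. Run all calls of PRICE at the same height side by side, with one flow computation per round. This makes $dJ=O(\lambda\log^6N)$ computations of the stated size.

The cluster $T$ has empty boundary. By (2), its table has an entry with $\pi\ge H^*/2$. Let $y$ be the witness constructed for this entry. It satisfies the stated inequalities, since $n(T)\le2N$.

We do not store whole witnesses. With each entry we store the convex combinations of entries of the parts that define its witness. These are found by linear programs of polylog length. For an entry of a node cluster we also store $\hat y$.

Give the chosen entry of $T$ weight 1, and pass weights down the hierarchy using the stored combinations. Each step multiplies the common denominator of the weights in a cluster by an integer of polylog length. There are at most $d$ steps, so all weights have polylog length. For each node $v$ we obtain $y|E_v=\sum_j\theta_j\hat y_j$, where $j$ runs over the entries of its node cluster.

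Round the $\theta_j$ to dyadic numbers of polylog length, so that this sum moves by at most $\delta$ in each coordinate. The result still lies in $L_v$. Adjacent nodes now disagree by at most $2\delta$ on a shared element $a$. Remove the disagreement by adding a multiple of $\chi_a-\chi_{a'}$ in the child. The vectors then join into the required $y'$. ∎

## 5. Integer programming with decomposed matrices

Consider (P) with a given decomposition. Add a slack for each shared element in each of its two nodes, with $l=u=0$ and objective 0. This does not change the program and at most doubles the size. From now on $N$ bounds the new size. Different trees of the forest give independent programs, which can be processed side by side, so we assume that there is one tree. We keep $M,R,\delta$ from §4.

Extend each $f_e$ to the real line. Interpolate linearly on $[l_e,u_e]$, and let the function fall at rate $M$ as its argument moves away from this interval. The extension is concave, has slopes in $[-M,M]$, and takes integer values at integers. Let $F(x)=\sum f_e(x_e)$, summed over the private elements. Since $F\le NW$, it attains a maximum $F^*$ on the integer vectors of $X$.

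**LEMMA 10.** *Let $x\in X$ be integer. If $F(x)\ge F(0)$, then the private entries of $x$ have magnitude at most $2NW$. If $F(x)=F^*$, then either $x$ satisfies the bounds and gives an optimal solution of* (P), *or* (P) *is infeasible.*

PROOF. Let $\omega$ be the total amount by which $x$ violates the bounds. Then $F(x)\le NW-M\omega$, while $F(0)\ge-NW-MNW$. If $F(x)\ge F(0)$, the integer $\omega$ is therefore at most $NW$. This proves the first claim.

Dyadic vectors are dense in $X$, so Lemma 4 shows that $F\le F^*$ on all of $X$. If (P) is feasible, then $F^*$ is at least its optimal value, which is at least $-NW$. An integer vector with $\omega\ge1$ has value less than $-NW$. Hence every integer maximizer satisfies the bounds, and it is then optimal. ∎

**LEMMA 11.** *Let $x\in X$ be integer with $F(x)\ge F(0)$. Within the bounds of Theorem 1, we can find an integer $x'\in X$ with*

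$$F^*-F(x')\le\tfrac78\,(F^*-F(x)).$$

PROOF. Put $\gamma=F^*-F(x)$ and $\varphi_e(t)=f_e(x_e+t)-f_e(x_e)$. Let $h_e$ interpolate $\varphi_e$ at $0,\pm1,\pm2,\pm4,\dots,\pm R$. These functions meet the assumptions of §4, and $h_e\le\varphi_e$ on $[-R,R]$.

We claim that $H^*\ge\gamma/2$. Let $x+\Delta$ be an integer maximizer of $F$. By Lemma 10, $|\Delta_e|\le4NW\le R$ for private $e$. If $\Delta_e\ne0$, there is an interpolation point $s$ between $\Delta_e/2$ and $\Delta_e$. Applying (1) twice,

$$h_e(\Delta_e/2)\ge\frac{\Delta_e}{2s}\,\varphi_e(s)\ge\tfrac12\varphi_e(\Delta_e).$$

So $H(\Delta/2)\ge\gamma/2$. Lemma 4 turns $\Delta/2$ into an integer vector of no smaller value, with private entries of magnitude at most $2NW$. Make this vector reduced, decompose it by Lemma 2, and discard the summands that vanish on all private elements. At most $2N^2W\le R$ summands remain. Their sum is admissible and has the same value, which proves the claim.

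Let $y,y'$ be as in Theorem 1. Then

$$F(x+y')-F(x)\ \ge\ H(y)-3NM\delta\ \ge\ \gamma/4-11NM\delta\ \ge\ \gamma/4-1/8.$$

Round $x+y'$ to an integer vector $x'$ by Lemma 4, without decreasing $F$. If $\gamma\ge1$, the gain is at least $\gamma/8$. If $\gamma=0$, the gain is an integer that is at least $-1/8$, so $x'$ is again optimal. ∎

**THEOREM 2.** *Given a decomposition of $A$ of size at most $N$, a deterministic algorithm solves* (P) *exactly, or finds that it is infeasible, using $N\lambda^{O(1)}$ time and $O(\lambda^2\log^6N)$ flow computations. Each of these has $N\lambda^{O(1)}$ arcs and numbers of $\lambda^{O(1)}$ bits.*

PROOF. Start from $x=0$. The gap $F^*-F(x)$ is an integer, initially at most $2NW+MNW$. After $O(\lambda)$ applications of Lemma 11 it is zero, and Lemma 10 gives the answer. ∎

For linear objectives, standard scaling removes the high power of $\log W$. We use the sensitivity theorem of [CGST] in the following form. Consider two linear programs with the same TUM matrix of $k$ columns and the same objective, both with finite optima. If their right-hand sides differ by at most 1 in each entry, then every optimal solution of one is within distance $k$, in the maximum norm, of an optimal solution of the other.

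**THEOREM 3.** *Suppose that decompositions of $A$ and $A^T$ of size at most $N$ are given. Let* (P) *have the linear objective $c\cdot x$, with $c$ integer, $\|l\|,\|u\|\le U$ and $\|c\|\le K$, where $U,K\ge2$. Then* (P) *reduces to $O(\log U\log K)$ instances of* (P) *for $A$ or $A^T$ with $W=N^{O(1)}$. The reduction uses $O(N\log U\log K)$ further operations on numbers of $O(\log(NUK))$ bits.*

PROOF. For $k=\lceil\log_2U\rceil,\dots,0$, consider the bounds $\lfloor l/2^k\rfloor$ and $\lceil u/2^k\rceil$. If (P) is feasible, so are all these programs, by total unimodularity. The first has bounds in $[-1,1]$. By the sensitivity theorem, each later one, if feasible, has an optimum within distance $N$ of twice the preceding optimum. After translating and truncating the bounds, we are left with $O(\log U)$ programs in which $\|l\|,\|u\|\le N$.

For such a program, first test feasibility using the objective 0. If it is feasible, its dual has a finite optimum for every $c$. The dual is to minimize

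$$\sum_e\max\{l_e(c_e-y_e),\ u_e(c_e-y_e)\}\qquad\text{over }y\in L(A)^\perp.$$

Up to the signs of coordinates, $L(A)^\perp$ is $L(A^T)$. Writing $y+p-p'=c$ with $p,p'\ge0$ and minimizing $u\cdot p-l\cdot p'$ expresses the dual as a TUM linear program with at most $3N$ variables, in which $c$ is on the right-hand side.

Start with $y=0$, which is optimal for the cost vector 0. Then pass through the cost vectors $\lfloor c/2^k\rfloor$ for $k=\lceil\log_2K\rceil,\dots,0$. At each step there is an integer optimum within distance $3N$ of twice the preceding one. After translation and subtraction of constants, finding it is an instance of (P) with $W=O(N^2)$.

Given the final $y$, fix $x_e=u_e$ where $c_e>y_e$, and $x_e=l_e$ where $c_e<y_e$. By complementary slackness the remaining program is feasible, and any feasible solution of it is optimal. ∎

## 6. RTUM matrices and general TUM matrices

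Let $G(A)$ be the bipartite graph on the rows and columns of a $0,\pm1$ matrix $A$, with an edge for each nonzero entry. Matrices are given by their lists of nonzero entries. The *sign* of a path or cycle of length $2k$ is $(-1)^k$ times the product of its entries. The matrix is RTUM if every cycle has sign $+1$. Such matrices are TUM [C] and have $O(m+n)$ nonzero entries [Y].

We use Yannakakis's decomposition in the following form [Y, §4]. Let $A$ be a 0, 1 RTUM matrix. In linear time, one can partition the vertices of each nontrivial block of $G(A)$ into *components*, each of row type or column type, and arrange the components in a tree so that the following hold.

1. A vertex whose type differs from that of its component has degree 2 in the block.
2. Edges between components join only adjacent components. Adjacent components have opposite types and are joined by exactly two edges, whose ends have the types of their components.
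3. For each such pair of edges, a virtual path joins their two ends in each of the two components. It has length 2 in one component and 4 in the other. With its virtual paths, each component is the graph of an RTUM matrix.

The two ends in a component may coincide. Their virtual path is then a cycle of length 4.

**LEMMA 12.** *An $m\times n$ RTUM matrix has a decomposition of size $O(m+n)$, which can be found in $O(m+n)$ time.*

PROOF. Suppose first that $A$ is a 0, 1 matrix. Make a copy of each row and column for each block containing it. For each column, create a node whose space says that the column equals all its copies. For each row, create a node whose space says that the row is the sum of its copies. These are the circulation spaces of a directed cycle and of a digraph on two vertices. For a block consisting of one edge, create a node that equates its two copies.

For a nontrivial block, create a node for each component. It contains the copies of the vertices of the component. Its equations say that each row copy is the sum of the adjacent column copies in the component, with the following additions.

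Let the edges $r_1j_1$ and $r_2j_2$ join a row component to a column component. Put $\sigma=1$ if the virtual path in the row component has length 2, and $\sigma=-1$ otherwise. Introduce an interface $\{a,b,c\}$. In the row component, add $x_a-x_c$ to the sum for $r_1$, and $\sigma(x_b-x_c)$ to the sum for $r_2$. In the column component, add the equations

$$x_a=x_{j_1}+x_c,\qquad x_b=\sigma x_{j_2}+x_c.$$

Both spaces contain $\chi_{\{a,b,c\}}$, and eliminating $x_a,x_b,x_c$ restores the two original entries.

The space of a row component is $L(A')$ for a matrix $A'$ with at most two nonzeros in each column. In $G(A')$ the columns $a,b$ are pendant. The path $r_1,c,r_2$ has sign $-\sigma$, which is the sign of the virtual path. If $r_1=r_2$, then $\sigma=-1$ and column $c$ is zero. Hence $A'$ is RTUM. After negating suitable rows, found by a graph search, each column has at most one $+1$ and at most one $-1$. So $L(A')$ is a circulation space.

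The matrix of a column component has two nonzeros in each row. The path $j_1,a,c,b,j_2$ has sign $\sigma$, which is again the sign of the virtual path. The transposed argument shows that this component gives a tension space. The nodes form a forest, because the incidence graph of the blocks and vertices of $G(A)$ is a forest.

If $A$ has negative entries, we use a substitution like that of [Y, §6]. Replace each entry $a_{ij}=-1$ by 0, add a column $j'$ with a 1 in row $i$, and add a row $i'$ with 1's in columns $j$ and $j'$. This replaces an edge by a path of length 3 and preserves the signs of all cycles. Decompose the new matrix, delete the elements $i'$, and contract the elements $j'$. ∎

A TUM matrix is *strongly unimodular* if it remains TUM when any one entry is replaced by 0. A *split* of a connected graph is a partition of its vertices into two sets, each of size at least 2, such that the edges between them form a complete bipartite graph. Conforti and Rao [CR] proved that a strongly unimodular matrix whose graph is connected and has no split is RTUM.

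**LEMMA 13.** *A strongly unimodular $m\times n$ matrix with entries 0, 1 has a decomposition of size $O(m+n)$, which can be found in linear time.*

PROOF. Compute the split decomposition of each connected component of $G(A)$ in linear time [D]. Up to permutations, a split writes the matrix as

$$\begin{pmatrix}A_1&pq^T\\0&A_2\end{pmatrix}$$

with nonzero 0, 1 vectors $p,q$. It replaces the matrix by $A_1$ with the extra column $p$, and $A_2$ with the extra row $q^T$. Both are submatrices of the original. Identifying the extra column with the extra row, as a one-element interface, recovers the original space.

The final matrices have $O(m+n)$ rows and columns in total. Each has a graph that is a star or has no split, so each is RTUM. Apply Lemma 12 to them and make the identifications. ∎

For general TUM matrices we use Seymour's theorem in the form due to Dinitz and Kortsarz [DK]; see also [FGLS]. A *cycle* of a binary matroid is a disjoint union of its circuits. For a regular matroid $\mathcal M$, one can compute in polynomial time a forest of matroids with the following properties.

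1. Each is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones.
2. Only adjacent matroids share elements. They share one element or a common three-element circuit.
3. The cycles of $\mathcal M$ are exactly the sets obtained by choosing a cycle in each matroid, consistently on the shared elements, and removing the shared elements from their union.

**LEMMA 14.** *Every $m\times n$ TUM matrix has a decomposition of size $O(m+n)$, which can be found in polynomial time.*

PROOF. Let $\mathcal M$ be the matroid whose circuits are the supports of the circuits of $L(A)$, and take the forest above. A matroid derived from $R_{10}$ has no three-element circuit, so its interfaces are single elements. Move each of its parallel classes to a new graphic node, attached by one element. At most ten elements remain in it.

Represent each matroid by a basic space. Negate coordinates so that the circuit on each three-element interface $Z$ is $\chi_Z$. This is possible because the interfaces are disjoint. Let $L$ be the space of the resulting forest.

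By Corollary 1, $L$ is regular, and the support of each of its circuits is a cycle of $\mathcal M$. Conversely, take a cycle of $\mathcal M$ and corresponding cycles at the nodes. Wherever these use two or three elements of an interface $Z$, take the symmetric difference with $Z$ on both sides. Lemma 3 then gives a vector of $L$ whose support is the given cycle. Thus $L$ and $L(A)$ have the same matroid. By Camion's theorem on the uniqueness of TUM signings (see [T2]), they differ only by negating coordinates, and these can be found in polynomial time. We now have a decomposition of $A$.

It remains to make it small. Discard trees with no private elements. Suppose that a branch with no private elements is attached to $v$ at the interface $Z$. By Lemma 2, the vectors it allows on $Z$ are spanned by some unit vectors $\chi_a$, together with $\chi_Z$ if $|Z|=3$. In the latter case $\chi_Z$ also lies in $L_v$. We may therefore remove the branch, contract those elements $a$ in $L_v$, and delete the other elements of $Z$. After all such removals, every leaf has a private element.

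Next, take each maximal path of nodes that have degree 2 and no private elements. Replace it by one node, whose space is the projection onto the two outer interfaces. This space has at most six elements, and it is regular by Corollary 1 applied to the path alone. The forest now has $O(m+n)$ nodes, and hence size $O(m+n)$. ∎

Combining Theorem 2 with Lemmas 12–14, we obtain the following.

**THEOREM 4.** *Suppose that a flow computation with $k$ arcs and $b$-bit numbers takes time $k\,g(k,b)$, where $g\ge1$ is nondecreasing. Let $A$ be an $m\times n$ TUM matrix, $N=m+n$ and $\lambda=\log_2(NW)$. After preprocessing $A$, every program* (P) *with this matrix can be solved in time*

$$N\lambda^{O(1)}\,g\big(N\lambda^{O(1)},\lambda^{O(1)}\big).$$

*The preprocessing takes linear time if $A$ is RTUM or is a strongly unimodular 0, 1 matrix. It takes polynomial time otherwise.*

Wice [W, Theorem 2.1] gives a Las Vegas algorithm that finds an optimal integer flow and optimal integer potentials in expected time $k(b+\log k)^{O(1)}$. Our three classes of matrices are closed under transposition, so Theorem 3 applies to them as well. The next corollary is the only result of ours that depends on [W].

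**COROLLARY 2.** *Given a decomposition of $A$ of size at most $N$, the program* (P) *can be solved exactly in expected time $N\log^{O(1)}(NW)$. If the objective is linear and such a decomposition of $A^T$ is also given, then, in the notation of Theorem 3, an expected $N\log^{O(1)}N\cdot\log U\log K$ operations on numbers of $O(\log(NUK))$ bits suffice. For RTUM matrices both bounds hold with $N=m+n$ and no decomposition supplied. For all other TUM matrices they hold with $N=m+n$ after the preprocessing of Theorem 4.*

## 7. Conclusions

Once a totally unimodular matrix has been decomposed, its integer programs cost only polylogarithmically more than minimum cost flow. For RTUM matrices this includes the time for the decomposition, and it settles, up to such factors, the case of general bounds raised at the end of [Y].

The exponent in our polylogarithmic factor is large, mainly because of the size of the grids $\Gamma_C$, and we have not tried to reduce it. For 0, 1 programs with RTUM matrices, Yannakakis's algorithm has constant overhead and remains preferable. We do not know whether constant overhead is possible for general bounds, or whether the overhead can be made polylogarithmic in $N$ alone. For general TUM matrices, our nearly linear bound excludes the time needed to find the decomposition.

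The tables work because a solution splits into conforming parts that cross each interface in a bounded number of directions. It would be interesting to find other classes of linear programs in which this property leads to a similar reduction.
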